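# From Fourier to Cauchy: A Short Proof of High-Order Approximation by Shallow XNet

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Li, Zheng and Xia that one hidden layer of $N$ Cauchy neurons approximates a real-analytic function on a compact subset of $\mathbb R^d$ with uniform error $O(N^{-r})$, for every $r>0$.

The proof rests on one observation: the logarithmic derivative of a polynomial yields a Cauchy network, with one neuron for each zero. The only other ingredients are the Fourier series of a smooth function and the Taylor remainder of the cosine.

The argument covers all $C^\infty$ targets, and it allows every neuron to share one prescribed Cauchy activation.

## 1 Introduction

Approximation rates measure how much accuracy a shallow network gains from additional width. For smooth activations, they are usually derived from multivariate polynomial approximation, after which each monomial is recovered from a high-order derivative of the activation. An activation with algebraic structure can permit a more direct argument.

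**XNet** [9] uses the *Cauchy activation*

$$\phi(t)=\frac{\lambda_1t+\lambda_2}{t^2+\delta^2},$$

where we write $\delta$ for the width parameter and keep $d$ for the dimension. The main theorem of Li, Zheng and Xia [10, Theorem 3.2] states that a single hidden layer attains every algebraic order of convergence on real-analytic targets.

**Main theoretical result.** We reprove this theorem for every dimension, every compact set and every order. The statement is in Section 3.2, and the entire proof is in Appendices A.1 and A.2.

**Ingredients of the proof.**

- **Zeros are neurons.** If $Q$ is a polynomial $P$ plus a large constant, then a multiple of $Q'/Q=\sum_j(t-\xi_j)^{-1}$ is close to $P'$.
- **Waves are cheap.** By Taylor's formula, $3n$ neurons therefore reproduce a cosine on $[-n,n]$ to within $(3/4)^n$.
- **Few waves suffice.** A smooth target is a sum of $(2n+1)^d$ plane waves, up to an error that decays faster than every power of $n$.

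## 2 Related Work

**Smooth Activations and Polynomial Approximation.** The closest earlier result is Mhaskar's theorem [11, Theorem 2.1]. It gives the rate $N^{-s/d}$ for targets with $s$ derivatives, provided that the activation is smooth near a point where none of its derivatives vanishes. Cauchy activations qualify, as noted in [15], so the theorem of [10] follows from Mhaskar's after a smooth cutoff. His proof and its variant by Pinkus [13, Theorem 6.8] are the simplest earlier proofs we know. Our Lemma 3.1 is a special case of a fact used by Pinkus, but we prove it differently. Li, Mao and Xu [8] obtain sharp Sobolev rates with prescribed quasi-Chebyshev weights by least-squares interpolation.

**Cauchy Networks.** Li, Xia and Zhang [9] introduced XNet and proved its universality. Guo, Li and Xia [5] obtain exponential rates in one variable by trapezoidal quadrature of the Cauchy integral. Wang [14] approximates polynomials by holomorphic Cauchy networks using roots of unity.

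**Fourier Constructions.** Expanding the target in plane waves and treating each wave separately is an established idea, found in Barron [1] and in Mhaskar and Micchelli [12]. We take the outline of our argument from this tradition. Bi and Deng [2] give a recent Fourier construction with optimal rates for other localized activations.

**Simple Partial Fractions.** Approximation by logarithmic derivatives of polynomials is also classical; see Korevaar [7], Danchenko and Danchenko [3], and the survey [4]. We borrow this device. It is especially easy to use for networks, because an output weight may multiply the fraction by a large constant. Our contribution is the short proof obtained by combining it with the Fourier outline.

## 3 Theoretical Foundations

### 3.1 Limitations of Polynomial-Based Proofs

The argument in [10] invokes two approximation theorems from [9], a decomposition of monomials into powers of linear forms, and a rate for multivariate polynomial approximation. It approximates a polynomial $p_n$ by $M$ neurons with error $O(M^{-s})$ and then sets $M=n$. This last step needs control of how the implied constant depends on $p_n$, which is not supplied there.

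The proofs in [11, 13] are complete, and they treat general activations with sharp exponents. Even when reduced to what the present theorem needs, they must produce multivariate algebraic polynomials with a rate, select a bias at which no derivative of $\phi$ vanishes, and realize derivatives of unbounded order by uniformly convergent finite differences. The construction below needs none of these steps.

### 3.2 Networks from Logarithmic Derivatives

**(1) The Network Class.** Fix any real parameters with $\delta\ne0$ and $(\lambda_1,\lambda_2)\ne(0,0)$, and put

$$\mathcal X_N(\mathbb R^d)=\Big\{x\mapsto\sum_{j=1}^N a_j\,\phi(w_j\cdot x+b_j):\ a_j,b_j\in\mathbb R,\ w_j\in\mathbb R^d\Big\}.$$

Zero coefficients are allowed, so these classes increase with $N$. Letting each neuron have its own $\lambda_1,\lambda_2,\delta$ only enlarges the class, so our upper bounds also hold for trainable activations.

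**(2) Comparison with Earlier Proofs.** Table 1 lists what each argument uses.

Table 1: Ingredients of the three proofs. On a general compact set, each begins with a smooth cutoff.

| Task | Mhaskar [11] | Pinkus [13] | **This paper** |
|---|---|---|---|
| Approximate the target | Jackson-type estimate for Chebyshev expansions | Multivariate Jackson theorem | Fourier truncation, Taylor remainder of cosine |
| Handle $d$ variables | Mixed derivatives in the weights | Ridge decomposition of polynomials | Nothing further: waves are ridge functions |
| Prepare the activation | Bias with no vanishing derivative | Bias with no vanishing derivative | Not needed |
| Produce neurons | High-order differences on a common grid | High-order differences | $Q'/Q=\sum_j(t-\xi_j)^{-1}$ |

**(3) Polynomials in One Variable.**

**Lemma 3.1.** *Every real polynomial in one variable of degree less than $m$ is a limit of networks in $\mathcal X_m(\mathbb R)$, uniformly on bounded intervals.*

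Appendix A.1 gives the proof. As an example, take $\phi(t)=1/(1+t^2)$ and the polynomial $2t$. With $A=1+2v^2$, the construction gives

$$\frac Av\Big[\phi\Big(\frac tv-1\Big)-\phi\Big(\frac tv+1\Big)\Big]=2t\,\frac{A(A-1)}{(A-1)^2+t^4}\longrightarrow 2t\qquad(v\to\infty).$$

**(4) High-Order Approximation.**

**Theorem 3.2.** *Suppose that $f$ is real-valued and $C^\infty$ on an open neighborhood $U$ of a compact set $K\subset\mathbb R^d$. There are networks $f_N\in\mathcal X_N(\mathbb R^d)$ with*

$$\|f-f_N\|_{C^0(K)}=O(N^{-r})\qquad\text{for every } r>0.$$

*In particular, this holds for every real-analytic $f\in C^\omega(K)$.*

*Sketch.* (1) Cut off $f$ and expand it in a Fourier series. (2) Replace each wave of frequency at most $n$ by $3n$ neurons, using Lemma 3.1. (3) Add the errors and count the neurons. Appendix A.2 gives the full proof. □

*Remark* 3.3. One sequence $(f_N)$ serves for all $r$. The implied constant depends on $f$, $K$, $d$ and $r$.

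**(5) Neuron Efficiency.** By Theorem 3.2, accuracy $\epsilon$ requires $O(\epsilon^{-1/r})$ neurons for every $r>0$. The abstract of [10] also describes the rate as near-exponential. A better choice of cutoff in the same proof gives a precise statement of this kind.

**Proposition 3.4.** *If $f$ is real analytic on $U$, there are $\gamma>0$ and networks $f_N\in\mathcal X_N(\mathbb R^d)$ with*

$$\|f-f_N\|_{C^0(K)}=O\big(\exp(-\gamma N^{1/(d+1)})\big).$$

This supplement is proved in Appendix A.3. Theorem 3.2 does not depend on it.

## 4 Conclusion and Outlook

High-order approximation by shallow XNet follows from Fourier truncation, Taylor's formula and the factorization of a polynomial in one variable.

The argument is specific to the Cauchy activation. It spends about $n^{d+1}$ neurons at resolution $n$, where Mhaskar spends about $n^d$. This costs nothing in Theorem 3.2, but it does not recover his sharp exponent for finite smoothness. Like the theorem in [10], our statements place no bound on the weights and make no claim about training. Whether an equally short construction can have well-conditioned weights is a natural next question.

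## A Proofs

### A.1 Proof of the One-Variable Lemma

*Proof of Lemma 3.1.* Put $c=\lambda_1-i\lambda_2/\delta\ne0$, so that $\phi(t)=\operatorname{Re}\frac{c}{t-i\delta}$ for real $t$. Every nonreal pole $\xi=u+iv$ then gives one neuron:

$$\operatorname{Re}\frac{c}{t-\xi}=\frac\delta v\,\phi\Big(\frac\delta v\,(t-u)\Big).$$

Write the given polynomial as $P'$, with $P$ real of degree at most $m$, and set $Q=P+i+Ac$ for real $A>0$. On the real line $\operatorname{Im}Q=1+A\operatorname{Im}c$, which is nonzero for all large $A$. The zeros $\xi_j$ of $Q$ are then nonreal, and there are at most $m$ of them, counted with multiplicity. Hence $\mathcal X_m(\mathbb R)$ contains

$$A\sum_j\operatorname{Re}\frac{c}{t-\xi_j}=\operatorname{Re}\frac{Ac\,Q'(t)}{Q(t)}=\operatorname{Re}\frac{P'(t)}{1+\dfrac{P(t)+i}{Ac}}.$$

As $A\to\infty$, the right side tends to $P'(t)$ uniformly on bounded intervals. □

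### A.2 Proof of High-Order Approximation

*Proof of Theorem 3.2.* Dilations preserve the network classes, so we may assume that $|x_1|+\dots+|x_d|\le1$ on $K$. For $k\in\mathbb Z^d$ write $|k|=\max_j|k_j|$. Then $|k\cdot x|\le|k|$ for $x\in K$.

**Step 1: Expansion in plane waves.**

Choose a real smooth function $\chi$ that equals $1$ on $K$ and has compact support in $U\cap(-\pi,\pi)^d$. Extend $g=\chi f$ by zero to the cube, and then periodically. Let $\alpha_ke^{i\theta_k}$, with $\alpha_k\ge0$, be the Fourier coefficients of this smooth function. Integrating by parts $s$ times in a coordinate with $|k_j|=|k|$ gives

$$\alpha_k\le|k|^{-s}\max_j\|\partial_j^sg\|_\infty\qquad(k\ne0).\tag{1}$$

There are $O(\ell^{d-1})$ indices with $|k|=\ell$, so $\sum_{|k|>n}\alpha_k=O(n^{d-s})$ for every integer $s>d$. In particular, the Fourier series converges absolutely and uniformly to $g$. Taking real parts,

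$$f(x)=\sum_{k\in\mathbb Z^d}\alpha_k\cos(k\cdot x+\theta_k)\qquad(x\in K).$$

**Step 2: Approximation of one wave.**

Let $n\ge1$. On $[-n,n]$, the function $\cos(t+\theta_k)$ differs from its Taylor polynomial of order $3n-1$ at $0$ by at most

$$\frac{n^{3n}}{(3n)!}\le\Big(\frac e3\Big)^{3n}<\Big(\frac34\Big)^n,$$

since $m!\ge(m/e)^m$ and $e^3<81/4$. The last inequality is strict, so Lemma 3.1 applied to this polynomial gives $h_k\in\mathcal X_{3n}(\mathbb R)$ with

$$|\cos(t+\theta_k)-h_k(t)|\le(3/4)^n\qquad(|t|\le n).$$

**Step 3: Summation and neuron count.**

The network

$$F_n(x)=\sum_{|k|\le n}\alpha_k\,h_k(k\cdot x)$$

has at most $3n(2n+1)^d\le(3n)^{d+1}$ neurons. For $x\in K$, each argument $k\cdot x$ in this sum lies in $[-n,n]$. Therefore

$$\|f-F_n\|_{C^0(K)}\le(3/4)^n\sum_{|k|\le n}\alpha_k+\sum_{|k|>n}\alpha_k.\tag{2}$$

By Step 1, this is $O(n^{d-s})$ for every integer $s>d$.

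**Conclusion.**

For $N\ge3^{d+1}$, take $n=\lfloor N^{1/(d+1)}/3\rfloor$ and $f_N=F_n\in\mathcal X_N(\mathbb R^d)$. For smaller $N$, take $f_N=0$. The error is $O(N^{-(s-d)/(d+1)})$, and the construction does not depend on $s$. Given $r>0$, choose $s\ge d+(d+1)r$. □

### A.3 Neuron Efficiency for Analytic Targets

*Proof of Proposition 3.4.* Keep the normalization of Appendix A.2. Inequalities (1) and (2) hold for every admissible cutoff, so we may let the cutoff depend on $n$. We use the repeated-convolution cutoffs usually attributed to Ehrenpreis; see [6, Section 1.4].

Choose $\eta>0$ so that the closed $2\eta$-neighborhood $V$ of $K$ lies in $U\cap(-\pi,\pi)^d$. Let $\rho$ be a smooth probability density supported in the ball of radius $\eta$ about $0$. By analyticity and compactness, there is $B\ge1$ with $|\partial_j^\ell f|\le B^{\ell+1}\ell!$ on $V$ for all $j$ and all $\ell\ge0$. Enlarge $B$ so that also $\|\partial_j\rho\|_{L^1}\le B$ for all $j$.

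For an integer $s\ge1$, define $\chi$ by convolving the indicator of the closed $\eta$-neighborhood of $K$ with $s$ copies of $s^d\rho(sx)$. Then $\chi$ is smooth, takes values in $[0,1]$, equals $1$ on $K$, and is supported in $V$. Placing one derivative on each of $\ell$ copies gives $\|\partial_j^\ell\chi\|_\infty\le(Bs)^\ell$ for $0\le\ell\le s$. Since $\ell!\le s^\ell$ in this range, the Leibniz rule yields

$$\|\partial_j^s(\chi f)\|_\infty\le B(2Bs)^s.$$

Take $s=\lfloor n/(4B)\rfloor$, with $n$ large enough that $s\ge d+1$. Every coefficient satisfies $\alpha_k\le\|\chi f\|_\infty\le B$. For $|k|>n$, inequality (1) gives

$$\alpha_k\le B\Big(\frac{n}{2|k|}\Big)^s\le B\,2^{-s}\Big(\frac n{|k|}\Big)^{d+1}.$$

By (2),

$$\|f-F_n\|_{C^0(K)}=O\Big(n^d\big[(3/4)^n+2^{-n/(4B)}\big]\Big),$$

which decays exponentially in $n$. Taking $n=\lfloor N^{1/(d+1)}/3\rfloor$ as before completes the proof. □
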